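# Noncommutative rank and the memory cost of efficient inference in federated linear models

Claude

*Autonomous unpublished manuscript*

**Public summary**

■ Determine the memory per client that efficient online inference requires in Gaussian linear models with known integer or continuous design laws.

■ Identify the leading coefficient, for integer designs, as a noncommutative rank of the fluctuations of the local Hessians.

■ Attain the bound by storing some directions of each local parameter and counting design fluctuations in the others.

**Abstract:** When clients have different optima, randomness in participation, in the number of local iterations and in the covariates lengthens federated confidence intervals. This paper asks how much memory is needed to bring the variance within a factor $1+\varepsilon$ of the efficient one. We study Gaussian linear models with $N$ independent clients of comparable weights, whose designs have known laws from a fixed finite list. Risks are averaged over Gaussian local parameters, and the number of rounds lies between $\varepsilon^{-3}$ and $e^N$. For integer designs, the least memory over all online procedures is $(r/2)\log_2(1/\varepsilon)+O(1)$ bits per client, where $r$ is the average noncommutative rank of matrix spaces built from the local Hessians. For designs with an absolutely continuous component, a weighted rank replaces $r$, with error $O(\log\log(1/\varepsilon))$. The same leading terms govern confidence intervals. Under partial participation, $r$ equals the dimension in linear regression and equals one in mean estimation. With several responses, estimating all parameters can cost strictly more than estimating the hardest single contrast.

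**Keywords:** federated learning; confidence interval; memory lower bound; noncommutative rank; number of local iterations

**2020 Mathematics Subject Classification:** 62L12; 62B10; 68Q17

## 1 Introduction

In federated learning, a server fits one model to data held by many clients. The clients take part irregularly and perform different amounts of work. Their data arrive as streams and are then discarded. The precision of statistical inference therefore depends on what the system can remember about each client.

Suppose that client $i\in[N]$ has weight $p_i$, local risk $R_i$ and local minimizer $\theta_i^*\in\mathbf R^p$. The object of inference is the minimizer $\theta^*$ of

$$R(\theta)=\sum_{i=1}^Np_iR_i(\theta).\tag{1}$$

Wang et al. [1] studied this problem when a fraction $\nu$ of the clients participates and client $i$ performs $E_i$ local iterations. For rescaled federated averaging, they reported the asymptotic covariance $\nu^{-1}H^{-1}(\sum_ip_i^2S_i/E_i)H^{-1}$, where $H$ is the Hessian and $S_i$ is a local gradient covariance. Following the full participation analysis of Li et al. [2], they concluded that data heterogeneity does not enter the limit.

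This property does not come for free. For mean estimation with identity noise covariance, $E_i=1$ and independent participation, the theorem of Polyak and Juditsky [3] gives the covariance

$$\frac1\nu\sum_ip_i^2\left\{I+(1-\nu)(\theta_i^*-\theta^*)(\theta_i^*-\theta^*)^\top\right\}.\tag{2}$$

The second summand is missing from the formula in Ref. [1]. Sampling a fixed number of equally weighted clients only multiplies it by $N/(N-1)$. Random covariates and random numbers of local iterations produce terms of the same kind.

Known remedies use memory. SCAFFOLD [4] and FedVARP [5] keep a vector of length $p$ for every client, and Howlader et al. [6] quantize such vectors. Wang and Ji [7] keep only participation counters, with the different aim of correcting unknown participation rates. These works do not determine how much state is necessary, or which kind.

Inference with limited memory is surveyed by Berg et al. [8]. Braverman et al. [9, 10] proved logarithmic memory bounds, with direct sum versions, for approximating sums of coin flips. Wu et al. [11] found the minimax rate for streaming estimation of one Gaussian mean vector. In those problems, the quantities to be computed are prescribed. Here the output has only $p$ coordinates, and the procedure may choose what to remember about the $N$ clients.

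Our research resolves this choice in the Gaussian linear model of Section 2, with known design laws and risk averaged over the local parameters. There are three contributions.

First, we prove a memory lower bound for all online procedures whose variance is within a factor $1+\varepsilon$ of the efficient one. The bound is $(r_1/2)\log_2(1/\varepsilon)-O(1)$ bits per client. The coefficient $r_1$ is a noncommutative rank [12], an invariant studied in algebraic complexity and operator scaling [13–16]. For designs with an absolutely continuous component, we prove a bound with a weighted rank $r_2\ge r_1$.

Second, we give a method, store-or-count averaging, that attains $r_2$ for all designs and $r_1$ for integer designs. Hence no procedure improves on the leading term of a suitable combination of control variates and counters in these two classes.

Third, we transfer both bounds to confidence intervals and compute the ranks in standard models.

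To our knowledge, noncommutative rank has not previously been shown to determine the memory cost of a statistical problem. Section 2 describes the model and the method, Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in the supporting information.

## 2 Problem formulation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto $V$. Logarithms without a base are natural.

In round $t\le T$, client $i$ processes $E_{ti}\ge0$ fresh samples, with $E_{ti}=0$ if it is absent. A sample may have a vector response. Stacking the samples of the round gives

$$y_{ti}=X_{ti}\theta_i^*+w_{ti},\qquad G_{ti}=X_{ti}^\top X_{ti},\tag{3}$$

where $w_{ti}$ is standard Gaussian noise. The law of $(E_{ti},X_{ti})$ is the *design law* of client $i$. It describes participation, local iterations and covariates together.

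Put $e_i=\mathbb EE_{ti}$, $\bar G_i=\mathbb EG_{ti}$, $H_i=\bar G_i/e_i$ and $H=\sum_ip_iH_i$. Up to a constant, the least squares risk per sample is $R_i(\theta)=\frac12(\theta-\theta_i^*)^\top H_i(\theta-\theta_i^*)$. With $a_i=Np_i/e_i$, define

$$\psi=NH\theta^*=\sum_ia_i\bar G_i\theta_i^*,\qquad\Omega=\sum_ia_i^2\bar G_i.\tag{4}$$

We estimate $c^\top\psi$ for all $c$ in a fixed subspace $\mathcal C\subseteq\mathbf R^p$. Taking $\mathcal C=\mathbf R^p$ amounts to estimating $\theta^*$. Taking $\dim\mathcal C=1$ gives a single contrast.

An *$M$-bit procedure* keeps a state $W_t\in\{0,1\}^M$. This state is an arbitrary measurable function of $t$, $W_{t-1}$ and all data of round $t$. Outputs are functions of $W_T$, and an independent random seed is free. The state includes everything retained by the server and the clients. Communication and computation within a round are unrestricted.

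A procedure is *$\varepsilon$-efficient* if its output satisfies

$$\mathbb E\{c^\top(\hat\psi-\psi)\}^2\le(1+\varepsilon)\,c^\top\Omega c/T\qquad\text{for all }c\in\mathcal C.\tag{5}$$

Under the assumptions of Section 3, no estimate can replace $1+\varepsilon$ by less than $1-O(1/T)$; see Eq. (S1). When $e_i=\nu E_i$, the benchmark $\Omega$ corresponds to the covariance of Ref. [1] with $S_i=H_i$, which is its value when all local optima coincide. Let $M^*(\varepsilon)$ be the least $M$ for which an $\varepsilon$-efficient procedure exists.

The answer depends on the space $\mathcal L_i$ spanned by the matrices $G-\bar G_i$, with $G$ in the support of $G_{ti}$. For a subspace $V\subseteq\mathbf R^p$ and $\chi\in\{1,2\}$, define

$$d_i(V)=\dim\{P_{\mathcal C}\Xi P_V:\Xi\in\mathcal L_i\},\qquad r_{\chi,i}=\min_V\{\operatorname{codim}V+\chi d_i(V)\},\qquad r_\chi=\frac1N\sum_ir_{\chi,i}.\tag{6}$$

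The meaning of Eq. (6) is as follows. The statistic $X_{ti}^\top y_{ti}$ estimates $\bar G_i\theta_i^*$, but it carries the avoidable error $(G_{ti}-\bar G_i)\theta_i^*$. One can remove the part caused by $P_{V^\perp}\theta_i^*$ by storing $\operatorname{codim}V$ coordinates of a pilot estimate. The remaining part involves only $d_i(V)$ linear statistics of the design. These can be counted and compensated later.

To define the method, take a minimizing subspace $V_i$. Choose pairs $(c_{il},v_{il})\in\mathcal C\times V_i$ and matrices $D_{il}$, for $l\le d_i(V_i)$, such that

$$P_{\mathcal C}\Xi P_{V_i}=\sum_l(c_{il}^\top\Xi v_{il})D_{il}\qquad\text{for all }\Xi\in\mathcal L_i.\tag{7}$$

Clients with the same law use the same choices. Fix an integer $B\ge2$, and put $\tilde\theta_{ti}=\bar G_i^{-1}X_{ti}^\top y_{ti}$. For $\chi=1$, let $\xi_{til}=c_{il}^\top G_{ti}v_{il}$; we use this version only when these numbers are integers. For $\chi=2$, round the same numbers to multiples of $1/B$.

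> **Algorithm 1. Store-or-count averaging**
>
> *Pilot phase ($B^3$ rounds).* Split the clients into $B$ groups of size at most $\lceil N/B\rceil$, and give each group $B^2$ rounds. During its turn, client $i$ sums the coordinates of $\tilde\theta_{ti}$ along an orthonormal basis of $V_i^\perp$, rounding each term to a multiple of $1/B$. The average, rounded again, is stored as $\vartheta_i\in V_i^\perp$. The sums are erased.
>
> *Main phase ($T_1=T-B^3$ rounds).* Start with $z_{il}=k_{il}=0$. In each round:
>
> 1. Form $g_{ti}=P_{\mathcal C}\{X_{ti}^\top y_{ti}-(G_{ti}-\bar G_i)\vartheta_i\}-B^{-1}\sum_lk_{il}D_{il}\tilde\theta_{ti}$ for all $i$.
> 2. Round $\sum_ia_ig_{ti}$ to the grid $(\sqrt N/T)\mathbf Z^p$ and add it to a running total.
> 3. Add $\xi_{til}-\mathbb E\xi_{til}$ to $z_{il}$.
>
> After every $B^2$ rounds, set $k_{il}$ to the integer nearest $z_{il}/B$, and subtract $Bk_{il}$ from $z_{il}$.
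>
> **Output:** $\hat\psi$, the running total divided by $T_1$.

For an absent client, the server performs these steps from the stored state alone. The pilot is a control variate in the spirit of Refs. [4, 5]. The gradual compensation of the counters resembles error feedback [17].

## 3 Theoretical results

**Assumption 1.** The local parameters are independent $N_p(0,\zeta^2I)$ vectors, with $\zeta>0$, and remain fixed over time. Parameters, designs and noises are mutually independent. Designs and noises are also independent across clients and rounds.

Expectations and coverage probabilities include the draw of the local parameters. The simulations in Ref. [1] generate them in this way.

**Assumption 2.** The design laws are known, do not change over time, and belong to a fixed finite list. They satisfy $0<e_i<\infty$, $\bar G_i\succ0$ and $\mathbb E\|G_{ti}\|^2<\infty$. The numbers $Np_i$ are bounded above and below by fixed positive constants.

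Constants $C$ and $\varepsilon_0$ may depend on the quantities fixed in these assumptions, on $\mathcal C$ and on the confidence level. They never depend on $N$, $T$ or $\varepsilon$.

A design law is *integer* if $G_{ti}$ has integer entries. It is *spread out* if some convolution power of the law of $G_{ti}-\bar G_i$ has a nonzero absolutely continuous component on $\mathcal L_i$. Both classes permit partial participation.

### 3.1 The memory cost

**Theorem 1.** Let Assumptions 1 and 2 hold, with $0<\varepsilon\le\varepsilon_0$ and $T\ge\varepsilon^{-3}$. Then

$$\frac{M^*(\varepsilon)}N\ge\frac{r_1}2\log_2\frac1\varepsilon-C.$$

If all design laws are spread out, then also

$$\frac{M^*(\varepsilon)}N\ge\frac{r_2}2\log_2\frac1\varepsilon-C\log\log\frac1\varepsilon.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, with $0<\varepsilon\le\varepsilon_0$ and $T\ge\varepsilon^{-3}$. With $\chi=2$ and a suitable $B$ of order $\varepsilon^{-1/2}$, Algorithm 1 has an $\varepsilon$-efficient implementation that uses at most

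$$\frac{Nr_\chi}2\log_2\frac1\varepsilon+C(N+\log T)$$

bits. If all design laws are integer and $\mathcal C$ has a basis of integer vectors, the same holds with $\chi=1$.

Restricting the vectors $\Xi c$ to $V$ loses at most $\operatorname{codim}V$ dimensions. Together with Eq. (6), this gives

$$\max_{c\in\mathcal C}\dim(\mathcal L_ic)\le r_{1,i}\le r_{2,i}\le\min\{p,2r_{1,i}\}.\tag{8}$$

If $\mathcal C=\mathbf Rc$, the choice $V=(\mathcal L_ic)^\perp$ shows that $r_{1,i}=r_{2,i}=\dim(\mathcal L_ic)$. The theorems therefore match in the following cases.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{-3}\le T\le e^N$.

(Ⅰ) If the design laws are integer and $\mathcal C=\mathbf R^p$, then

$$M^*(\varepsilon)/N=(r_1/2)\log_2(1/\varepsilon)+O(1).$$

(Ⅱ) The same formula holds for arbitrary design laws whenever $r_1=r_2$. This includes every single contrast.

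(Ⅲ) If the design laws are spread out, then

$$M^*(\varepsilon)/N=(r_2/2)\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon)).$$

To identify $r_{1,i}$, take bases $(c_k)$ of $\mathcal C$ and $(\Xi_{il})$ of $\mathcal L_i$. Let $A_{ki}$ be the matrix whose $l$th row is $c_k^\top\Xi_{il}$. Then

$$d_i(V)=\dim\sum_kA_{ki}V.\tag{9}$$

By the theorem of Fortin and Reutenauer [12], the minimum defining $r_{1,i}$ is the rank of $\sum_kt_kA_{ki}$ when the variables $t_k$ do not commute. The left side of Eq. (8) is its rank when they commute. For integer designs, the ordinary rank thus governs a generic single contrast, and the noncommutative rank governs the whole parameter. For rational input, $r_{1,i}$ and an optimal $V_i$ can be computed in polynomial time [15].

The proof of Theorem 1 considers each time scale $s$ between a constant and $1/\varepsilon$. In some parameter directions, the state may already know the local parameters to accuracy $s^{-1/2}$. In the others, it must retain the design fluctuations of the last $s$ rounds. Each direction of either kind costs half a bit per doubling of $s$. The first cost follows from the relation between information and mean squared error [18, 19]. The second uses the information accounting idea of Braverman et al. [9]. Operator scaling bounds the total number of directions, even when the state mixes information from different clients.

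### 3.2 Confidence intervals

**Theorem 3.** Fix $\alpha\in(0,1)$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Let Assumptions 1 and 2 hold, with $0<\varepsilon\le\varepsilon_0$ and $T\ge\varepsilon^{-3}$.

(Ⅰ) Within the memory bounds of Theorem 2, Algorithm 1 can be tuned so that, for each $c\in\mathcal C$, the interval

$$c^\top\hat\psi\pm z_{\alpha/2}\sqrt{(1+\varepsilon)c^\top\Omega c/T}$$

covers $c^\top\psi$ with probability at least $1-\alpha$.

(Ⅱ) Suppose that an $M$-bit procedure gives, for each $c\in\mathcal C$, an interval with coverage at least $1-\alpha$ and mean squared radius at most $(1+\varepsilon)z_{\alpha/2}^2c^\top\Omega c/T$. Then

$$M/N\ge(r_1/2)\log_2(1/\varepsilon)-C\log\log(1/\varepsilon).$$

If the design laws are spread out, $r_1$ can be replaced by $r_2$.

## 4 Examples

Suppose that the design matrices $x$ of individual samples are independent and identically distributed, with finite fourth moments and $\mathbb Ex^\top x\succ0$. Let $E_{ti}$ be independent of them, with finite positive variance. This includes $E_{ti}=E_i$ with probability $\nu\in(0,1)$ and $E_{ti}=0$ otherwise. For a linear functional $f$,

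$$\operatorname{Var}f(G_{ti})=e_i\operatorname{Var}f(x^\top x)+\operatorname{Var}(E_{ti})\{\mathbb Ef(x^\top x)\}^2.$$

This vanishes exactly when $f(x^\top x)=0$ almost surely. Hence $\mathcal L_i$ is the span of $x^\top x$ over the support of $x$. We take $\mathcal C=\mathbf R^p$ unless stated otherwise.

### 4.1 Linear regression and mean estimation

In linear regression, $x=u^\top$ with $u\in\mathbf R^p$. Choose $p$ linearly independent support points and a vector $c$ orthogonal to none of them. Then $\mathcal L_ic=\mathbf R^p$, so $r_1=r_2=p$ by Eq. (8). The cost is $(p/2)\log_2(1/\varepsilon)+O(1)$ bits per client. Thus the memory of a full quantized control variate is necessary.

In mean estimation, $x=I_p$. The design is integer and $\mathcal L_i=\mathbf RI_p$, so $r_1=1$ in every dimension.

A mixture of the two mechanisms can be strictly best. Let $x=\operatorname{diag}(I_{d'},u^\top)$, with $u$ uniform on $\{0,1\}^d$ and $d,d'\ge2$. The subspace $V=\mathbf R^{d'}\times\{0\}$ and Eq. (8) give $r_1=d+1$. Storing alone gives the coefficient $d+d'$, and counting alone gives $1+d(d+1)/2$.

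### 4.2 Regression with several responses

Let the parameter be a $d\times m$ matrix $\Theta$, and let the mean response be $\Theta^\top u$. Suppose that the matrices $uu^\top$ span all symmetric matrices. A contrast is a $d\times m$ matrix $c$, and the corresponding map in Eq. (9) is $A_c\Theta=(\Theta c^\top+c\Theta^\top)/2$. Summing over the standard basis gives

$$\sum_cA_c^\top A_c=\frac{d+1}2I,\qquad\sum_cA_cA_c^\top=mI.$$

Taking the trace of $\sum_cA_cP_VA_c^\top$ shows that $m\,d_i(V)\ge\frac{d+1}2\dim V$. The resulting lower bound in Eq. (6) is linear in $\dim V$ and is attained at both endpoints. Therefore

$$r_1=\min\{dm,\ d(d+1)/2\},\qquad r_2=\min\{dm,\ d(d+1)\}.$$

Integer covariates have cost coefficient $r_1$. Covariates with a density have coefficient $r_2$, because a sum of $d$ copies of $uu^\top$ has a density. When $m>d$, continuous covariates therefore need twice the memory of integer ones, to leading order.

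A single contrast of matrix rank $k$ has coefficient $\binom{d+1}2-\binom{d-k+1}2$. For $d=3$ and $m=2$, this is at most $5$, whereas $r_1=r_2=6$. The gap between ordinary and noncommutative rank thus appears with three covariates and two responses.

## 5 Conclusions

This study determines the leading memory cost of efficient inference in federated Gaussian linear models with known integer or spread out design laws. The cost is given by the best division of each local parameter into directions that are stored and directions whose effect is counted. For other design laws satisfying Assumption 2, we determine the cost of a single contrast, but in general only bound the coefficient for the whole parameter between $r_1$ and $r_2\le2r_1$. Unknown design laws, dependent participation and nonlinear models are not covered.

## Supporting information

We denote entropy, differential entropy and mutual information by $\mathsf H$, $\mathsf h$ and $\mathsf I$. Throughout, $\varepsilon$ is sufficiently small.

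### S1 Two lemmas

The first lemma is a weighted form of known operator scaling characterizations of noncommutative rank [13, 14, 16]. We include a proof.

**Lemma 1.** Let $A_k$ be finitely many real $q\times p$ matrices, let $\chi\in\{1,2\}$, and put $r=\min_V\{\operatorname{codim}V+\chi\dim\sum_kA_kV\}$. There is $\gamma>0$ with the following property. For every $\eta\in(0,1/2]$, there are square matrices $\Gamma,\Lambda$ of norm at most $\eta^{-\gamma}$ such that $\tilde A_k=\Gamma A_k\Lambda$ satisfy

$$\sum_k\tilde A_k^\top\tilde A_k\preceq I,\qquad\sum_k\tilde A_k\tilde A_k^\top\preceq\chi I,\qquad\sum_k\|\tilde A_k\|_F^2\ge r-\eta.$$

*Proof.* For $\lambda>0$, minimize

$$\sum_k\operatorname{tr}(YA_kXA_k^\top)+\lambda(\operatorname{tr}X+\operatorname{tr}Y)-\log\det X-\chi\log\det Y$$

over positive definite $X,Y$. The function tends to infinity at the boundary and at infinity, so a minimizer exists. With $\Gamma=Y^{1/2}$ and $\Lambda=X^{1/2}$, stationarity gives

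$$\sum_k\tilde A_k^\top\tilde A_k=I-\lambda X,\qquad\sum_k\tilde A_k\tilde A_k^\top=\chi I-\lambda Y.$$

Let $(x_a,u_a)$ and $(y_b,v_b)$ be orthonormal eigenpairs of $X$ and $Y$. The numbers $m_{ab}=x_ay_b\sum_k(v_b^\top A_ku_a)^2$ satisfy $\sum_bm_{ab}=1-\lambda x_a$ and $\sum_am_{ab}=\chi-\lambda y_b$.

Let $\lambda\to0$ along a sequence on which the eigenvectors converge and the eigenvalues converge in $[0,\infty]$. Put $\mathcal X=\{a:x_a\to\infty\}$ and $\mathcal Y=\{b:y_b\to0\}$. For $a\in\mathcal X$ and $b\notin\mathcal Y$, the bound $m_{ab}\le1$ forces $v_b^\top A_ku_a\to0$. In the limit, every $A_k$ maps the span indexed by $\mathcal X$ into the span indexed by $\mathcal Y$. Hence $r\le p-|\mathcal X|+\chi|\mathcal Y|$.

On the other hand, $\sum_bm_{ab}\to1$ for $a\notin\mathcal X$, and $\sum_am_{ab}\to\chi$ for $b\in\mathcal Y$. The terms common to these two families of sums tend to zero. Thus $\sum_k\|\tilde A_k\|_F^2=\sum_{a,b}m_{ab}\ge r-o(1)$, and scalings exist for every $\eta$.

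The infimum of their norms is a finite, monotone, semialgebraic function of $1/\eta$. A semialgebraic function of one variable grows at most polynomially [20, Section 2.6]. This gives $\gamma$. □

**Lemma 2.** Let $U\in\mathbf R^n$ have independent centered Gaussian coordinates with variances at least $\zeta^2$. Let $W$ take finitely many values, and let $g$ be standard Gaussian and independent of $(U,W)$. Put $Z_s=\sqrt sU+g$ and $\Sigma_s=s\operatorname{Cov}(U\mid Z_s,W)$. Then $\mathbb E\operatorname{tr}\Sigma_s\le n$, and

$$\int_1^\infty\mathbb E\|I-\Sigma_s\|_F^2\frac{ds}s\le2\mathsf I(W;U)+n\{1+\log(1+\zeta^{-2})\}.$$

*Proof.* Put $\phi(s)=\mathbb E\operatorname{tr}\Sigma_s/s$. The estimate $Z_s/\sqrt s$ shows that $\phi(s)\le n/s$. We use the Gaussian channel identities [18, 19], applied given $W$:

$$\frac d{ds}\mathsf I(U;Z_s\mid W)=\frac{\phi(s)}2,\qquad\phi'(s)=-\mathbb E\|\operatorname{Cov}(U\mid Z_s,W)\|_F^2.$$

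With $v(s)=n-s\phi(s)\in[0,n]$, the second identity gives $\mathbb E\|I-\Sigma_s\|_F^2=v+sv'$. The term $sv'$ contributes at most $n$ to the integral.

Let $\phi_0\ge\phi$ be the mean squared error without $W$. Then $\phi_0(s)\ge n/(s+\zeta^{-2})$. The first identity gives $\int_0^b(\phi_0-\phi)\,ds=2\mathsf I(W;Z_b)\le2\mathsf I(W;U)$ for every $b$. It remains to integrate

$$\frac{v(s)}s\le\frac ns-\frac n{s+\zeta^{-2}}+\phi_0(s)-\phi(s).\qquad\square$$

### S2 Proof of Theorem 1

Write $\mu=(\theta_1^*,\ldots,\theta_N^*)$, $S_t=\sum_ia_iX_{ti}^\top w_{ti}$ and $S=\sum_{t=1}^TS_t$. Assumption 2 gives $C^{-1}\le a_i\le C$ and $C^{-1}NI\preceq\Omega\preceq CNI$.

We start with the identity behind the van Trees inequality [21]. Fix a unit vector $c$. The derivative of the log joint density of parameters and data in the direction $(a_ic)_{i\le N}$ is $c^\top S+S_0$, where $S_0=-\zeta^{-2}\sum_ia_ic^\top\theta_i^*$. Let $\hat\psi_c$ be any square integrable estimate of $c^\top\psi$, and put $F=T(\hat\psi_c-c^\top\psi)$. Integration by parts under the Gaussian posterior gives $\mathbb EF(c^\top S+S_0)=Tc^\top\Omega c$. Therefore

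$$\mathbb E(F-c^\top S-S_0)^2=\mathbb EF^2-Tc^\top\Omega c+\mathbb ES_0^2,\qquad\mathbb ES_0^2\le CN.\tag{S1}$$

If the estimate satisfies Eq. (5), it follows that $\mathbb E(F-c^\top S)^2\le C\varepsilon NT$. Theorem 1 is thus a consequence of the next statement, applied with $C\varepsilon$ in place of $\varepsilon$.

**Proposition 1.** Let $(c_k)$ be an orthonormal basis of $\mathcal C$, and let $T\ge\varepsilon^{-2}$. Suppose that an $M$-bit procedure admits functions $F_k(W_T,\mu)$, possibly depending on its seed, such that

$$\sum_k\mathbb E(F_k-c_k^\top S)^2\le\varepsilon NT.\tag{S2}$$

Then $M$ satisfies the lower bounds of Theorem 1.

*Proof.* Fix a value of the seed for which Eq. (S2) holds. Take $\chi=1$ for the first bound and $\chi=2$ for the second.

**Step 1. A representation of the data.** Choose $\kappa_0\ge1$ so large that, for each design law, conditioning on $\|G_{ti}\|\le\kappa_0$ preserves the affine hull of the support. When $\chi=2$, require also that the conditional law is spread out. This is possible because the conditional laws converge in total variation as $\kappa_0\to\infty$. Put

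$$J_{ti}=G_{ti}\mathbf 1\{\|G_{ti}\|>\kappa_0\},\qquad\kappa_{ti}=\max\{\kappa_0,\|J_{ti}\|\},\qquad J=(J_{ti})_{t,i}.$$

Let $q_i=\dim\mathcal L_i$ and $q=\sum_iq_i\le CN$. Choose a basis $(\Xi_{il})$ of $\mathcal L_i$ in which the coordinate vector $x_{ti}\in\mathbf R^{q_i}$ of $G_{ti}-\mathbb E(G_{ti}\mid J_{ti})$ has identity covariance. This vector is bounded, is centered given $J$, and vanishes when $J_{ti}\ne0$. Write $x_t=(x_{ti})_i\in\mathbf R^q$. Define $A_{ki}$ as in Eq. (9), using this basis.

Let $Y_i(v)$ be $v\theta_i^*$ plus a standard $p$-dimensional Brownian motion. The Brownian motions are independent of each other, of $\mu$ and of the designs. Let $Y_{ti}$ be the increments of $Y_i$ over consecutive intervals of lengths $\kappa_{1i},\kappa_{2i},\ldots$. With further independent standard Gaussian vectors $w'_{ti}$, set

$$y_{ti}=X_{ti}Y_{ti}/\kappa_{ti}+(I-X_{ti}X_{ti}^\top/\kappa_{ti})^{1/2}w'_{ti}.$$

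These responses have the law in Eq. (3). Put $\omega_t=(E_{ti},X_{ti},w'_{ti})_i$ and $\mathcal B=\sigma(J,\mu,Y)$. Given $J$, the variables $\omega_t$ are independent of each other and of $\mathcal B$.

Let $j$ range over $1,\ldots,T'$, where $T'=T-\lceil1/\varepsilon\rceil$. Define

$$K_{ji}=\max_{1\le n\le T-j}\frac1n\sum_{t=j+1}^{j+n}\kappa_{ti}\ge1.$$

Doob's $L^2$ inequality for reversed martingales gives $\mathbb EK_{ji}\le C$.

Let $\mathcal G_{j,s}$ be generated by $J$, $W_j$ and all increments of each $Y_i$ within the interval of length $sK_{ji}$ that follows round $j$. It increases with $s$, and it contains $Y_{ti}$ for $j<t\le j+s$. Put

$$\mu'=(K_{ji}^{1/2}\theta_i^*)_i,\qquad\Sigma_{j,s}=s\operatorname{Cov}(\mu'\mid\mathcal G_{j,s}),$$

$$\mathbf A_k=\operatorname{diag}_i(a_iK_{ji}^{-1/2}A_{ki}),\qquad Q_{j,s}=\sum_k\mathbf A_k\Sigma_{j,s}\mathbf A_k^\top.$$

**Step 2. The two uses of memory.** Put $\mathsf I_t=\mathsf I(W_t;\mu\mid J)$. Given $J$, the endpoints of the revealed paths are sufficient for $\mu$. After rescaling they equal $\sqrt s\mu'+g$, with $g$ independent of $(\mu,W_j)$. Lemma 2 gives

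$$\mathbb E\operatorname{tr}Q_{j,s}\le CN,\qquad\int_1^\infty\mathbb E\|I-\Sigma_{j,s}\|_F^2\frac{ds}s\le2\mathsf I_j+CN.\tag{S3}$$

Next put $f_t(n)=\mathsf H(W_t\mid\mathcal B,\omega_1,\ldots,\omega_{t-n})$, with $f_t(n)=f_t(t)$ for $n>t$. This function is nondecreasing, $f_t(0)=0$, and

$$\mathsf I_t+f_t(t)\le\mathsf H(W_t\mid J)\le M\log2.\tag{S4}$$

Suppose that $t=j+n$ and $n'\le n$. Let $U$ be a function of $J,\omega_{j+1},\ldots,\omega_{j+n'}$ and fresh independent noise. Then

$$f_t(n)-f_t(n-n')\ge\mathsf I(W_t;U\mid\mathcal B,\omega_1,\ldots,\omega_j)\ge\mathsf I(W_t;U\mid\mathcal G_{j,s}).\tag{S5}$$

The first inequality is data processing. The second holds because, given $J$, $U$ is independent of $(\mathcal B,\omega_1,\ldots,\omega_j)$, which determines $\mathcal G_{j,s}$.

**Step 3. The state must reveal design fluctuations.** The conditional expectation of $F_k$ given $\mu$ and the data up to round $t$ is a function $F_{k,t}(W_t,\mu)$. Put

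$$\Delta_k=F_{k,j+n}-F_{k,j}-\sum_{t=j+1}^{j+n}c_k^\top S_t,\qquad\mathcal E_{j,n}=\sum_k\mathbb E\Delta_k^2.$$

Each $\Delta_k$ is a sum of $n$ increments of the Doob martingale of $F_k-c_k^\top S$. By orthogonality and Eq. (S2),

$$\sum_j\mathcal E_{j,n}\le n\varepsilon NT.\tag{S6}$$

For $n\le s\le1/\varepsilon$, let $x=x_{j+1}+\cdots+x_{j+n}$ and $\hat x=\mathbb E(x\mid\mathcal G_{j,s},W_{j+n})$. We claim that

$$\mathbb E(x-\hat x)^\top Q_{j,s}(x-\hat x)\le s\mathcal E_{j,n}.\tag{S7}$$

Let $\mathcal H$ be generated by $\mathcal G_{j,s}$ and $\omega_{j+1},\ldots,\omega_{j+n}$. It determines the data of these rounds and $W_{j+n}$. The posterior of $\mu'$ given $\mathcal H$ equals its posterior given $\mathcal G_{j,s}$. Since $S_t=\sum_ia_i(X_{ti}^\top y_{ti}-G_{ti}\theta_i^*)$, we have

$$\Delta_k=\varphi_k(\mu')+x^\top\mathbf A_k\mu'+\text{an }\mathcal H\text{-measurable term},$$

where the function $\varphi_k$ is determined by $(J,W_j,W_{j+n})$.

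Let $\beta_k$ be the slope of the linear regression of $\varphi_k(\mu')$ on $\mu'$ under this posterior. Discarding the regression residual gives

$$s\operatorname{Var}(\Delta_k\mid\mathcal H)\ge(\beta_k+\mathbf A_k^\top x)^\top\Sigma_{j,s}(\beta_k+\mathbf A_k^\top x).$$

Both $\beta_k$ and $\Sigma_{j,s}$ are determined by $(\mathcal G_{j,s},W_{j+n})$. Replacing $\beta_k$ by $-\mathbf A_k^\top\hat x$ can therefore only decrease the expectation of the right side. Summing over $k$ proves Eq. (S7).

**Step 4. Counting directions.** For $2\le s\le1/\varepsilon$, put

$$\eta(s)=\{2+\log(1/(s\varepsilon))\}^{-2},\qquad\tau(s)=\eta(s)^{\gamma'},$$

where the constant $\gamma'$ is chosen below. Let $P_{j,s}$ be the spectral projection of $Q_{j,s}$ onto $[\tau(s),\infty)$. We show that

$$\chi\,\mathbb E\operatorname{rank}P_{j,s}+\mathbb E\|I-\Sigma_{j,s}\|_F^2\ge Nr_\chi-C\eta(s)N.\tag{S8}$$

Drop the indices $j,s$. Apply Lemma 1 to each design law, and set

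$$\boldsymbol\Gamma=\operatorname{diag}_i(\Gamma_i),\qquad\boldsymbol\Lambda=\operatorname{diag}_i\big(a_i^{-1}K_i^{1/2}\Lambda_i\mathbf 1\{K_i\le1/\eta\}\big),\qquad\tilde{\mathbf A}_k=\boldsymbol\Gamma\mathbf A_k\boldsymbol\Lambda.$$

The matrices $\tilde{\mathbf A}_k$ satisfy the two matrix inequalities of Lemma 1. Markov's inequality for $K_i$ gives $\mathbb E\sum_k\|\tilde{\mathbf A}_k\|_F^2\ge Nr_\chi-C\eta N$. The norms of $\boldsymbol\Gamma$ and $\boldsymbol\Lambda$ are bounded by fixed powers of $1/\eta$. We can thus choose $\gamma'$ so that $\tau\|\boldsymbol\Gamma\|^2\|\boldsymbol\Lambda\|^2\le\eta^2$.

Let $\mathcal V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\eta$. Every other eigenvalue contributes at least $1-2\eta$ to $\|I-\Sigma\|_F^2$. Hence

$$\operatorname{codim}\mathcal V\le\|I-\Sigma\|_F^2+2\eta pN.$$

Let $\Pi$ project onto $\{v:\boldsymbol\Lambda v\in\mathcal V\}$, whose codimension is at most that of $\mathcal V$. Then $\boldsymbol\Lambda\Pi\boldsymbol\Lambda^\top\preceq\eta^{-1}\|\boldsymbol\Lambda\|^2\Sigma$. Consequently, $Q'=\sum_k\tilde{\mathbf A}_k\Pi\tilde{\mathbf A}_k^\top$ satisfies

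$$Q'\preceq\eta^{-1}\|\boldsymbol\Lambda\|^2\boldsymbol\Gamma Q\boldsymbol\Gamma^\top,\qquad Q'\preceq\chi I,\qquad\operatorname{tr}Q'\ge\sum_k\|\tilde{\mathbf A}_k\|_F^2-\operatorname{codim}\mathcal V.$$

By the first inequality, at most $\operatorname{rank}P$ eigenvalues of $Q'$ exceed $\eta$. The second then gives $\operatorname{tr}Q'\le\chi\operatorname{rank}P+\eta q$. Comparing this with the third proves Eq. (S8).

**Step 5. The cost of one doubling.** Put $L=\lfloor s/2\rfloor$, $t=j+2L$, $\mathcal G=\mathcal G_{j,s}$ and $P=P_{j,s}$. Define

$$u_1=L^{-1/2}(x_{j+1}+\cdots+x_{j+L}),\qquad u_2=L^{-1/2}(x_{j+L+1}+\cdots+x_t).$$

Let $u=u_1+u_2$ and $\hat u=\mathbb E(u\mid\mathcal G,W_t)$. By Eq. (S7),

$$d_{j,s}:=\mathbb E\|P(u-\hat u)\|^2\le4\mathcal E_{j,2L}/\tau(s).\tag{S9}$$

Set $U=u_1+\delta g$, where $\delta=L^{-1/4}$ and $g$ is fresh standard Gaussian noise.

We first bound $\mathsf h(U\mid\mathcal G)=\mathsf h(U\mid J)$ from below. Given $J$, the client blocks of $u_1$ are independent. Block $i$ is a normalized sum of bounded, centered, identically distributed vectors, one for each round in which $J_{\cdot i}=0$. Its covariance is $v_iI$, where $v_i$ is a binomial count divided by its mean. In particular, $\mathbb Ev_i=1$ and $\mathbb E(v_i-1)^2\le C/L$.

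Zhai [22] proved the following bound. For $n$ independent copies of a centered vector in $\mathbf R^d$ of norm at most $b$, the sum divided by $\sqrt n$ is within quadratic Wasserstein distance $5\sqrt d\,b(1+\log n)/\sqrt n$ of the Gaussian with the same covariance. Given $J$, we can therefore couple $u_1$ with a standard Gaussian $u'$ so that $\mathbb E\|u_1-u'\|^2\le CN\log^2(eL)/L$.

By convexity, the mean relative entropy of the conditional law of $U$ with respect to $N(0,(1+\delta^2)I)$ is at most $\mathbb E\|u_1-u'\|^2/(2\delta^2)\le CN\delta$. Since $\mathbb E\|U\|^2=q(1+\delta^2)$, we obtain

$$\mathsf h(U\mid\mathcal G)\ge\frac q2\log(2\pi e)-CN\delta.$$

For an upper bound given $W_t$, use cross entropy with the Gaussian of mean $P\hat u/2$ and covariance $I-P/2$:

$$\mathsf h(U\mid\mathcal G,W_t)\le\frac q2\log(2\pi)-\frac{\log2}2\mathbb E\operatorname{rank}P+\frac12\mathbb E\big\|(I-P)U+\sqrt2P(U-\hat u/2)\big\|^2.$$

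The last vector equals

$$\Big\{(I-P)u_1+\frac{P(u_1-u_2)}{\sqrt2}\Big\}+\delta(I-P+\sqrt2P)g+\frac{P(u-\hat u)}{\sqrt2}.$$

Given $\mathcal G$, the vectors $u_1,u_2$ are independent and centered. Their covariances are diagonal, with entries of mean absolute deviation at most $CL^{-1/2}$ from one. The term in braces thus has second moment at most $q+CNL^{-1/2}$. The other two terms have second moments at most $2q\delta^2$ and $d_{j,s}/2$. Minkowski's inequality and Eq. (S5) now give

$$f_{j+2L}(2L)-f_{j+2L}(L)\ge\frac{\log2}2\mathbb E\operatorname{rank}P_{j,s}-C\big(Ns^{-1/4}+\sqrt{Nd_{j,s}}+d_{j,s}\big).\tag{S10}$$

**Step 6. Summing over scales.** Let $n_0=1$ if $\chi=1$, and $n_0=\lceil\log(1/\varepsilon)\rceil$ if $\chi=2$. Put $s_0=2n_0$ and

$$\rho_j=\int_{s_0}^{1/\varepsilon}\mathbb E\operatorname{rank}P_{j,s}\frac{ds}s.$$

Each of the functions $\eta(s)$, $s^{-1/4}$, $s\varepsilon/\tau(s)$ and $\sqrt{s\varepsilon/\tau(s)}$ has integral at most $C$ against $ds/s$ on this range. Eqs. (S3) and (S8) therefore give

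$$\mathsf I_j+\frac\chi2\rho_j\ge\frac{Nr_\chi}2\log\frac1{s_0\varepsilon}-CN.\tag{S11}$$

Monotonicity of $f_t$ and a change of variable give

$$\int_{s_0}^{1/\varepsilon}\{f_t(\lfloor s\rfloor)-f_t(\lfloor s/2\rfloor)\}\frac{ds}s\le(\log2)\{f_t(t)-f_t(n_0)\}.$$

Sum Eq. (S10) over $j$ and integrate against $ds/s$. By Eqs. (S6) and (S9), $\sum_jd_{j,s}\le4NTs\varepsilon/\tau(s)$. The Cauchy–Schwarz inequality controls the sum of the square roots. Since $2L\le\lfloor s\rfloor$, we get

$$\sum_{t=1}^T\{f_t(t)-f_t(n_0)\}\ge\frac12\sum_j\rho_j-CNT.\tag{S12}$$

For $\chi=1$, Eqs. (S4), (S11) and (S12) yield

$$TM\log2\ge\frac{T'Nr_1}2\log\frac1\varepsilon-CNT.$$

Because $(T-T')\log(1/\varepsilon)\le CT$, this is the first bound.

**Step 7. Spread out designs.** Let $\chi=2$. We show that the last $n_0$ rounds cost a further $\rho_j/2$, on average over $j$ and up to the stated error. Use Step 3 with $n=n_0$ and $s=s_0$. Put $U=x+\sqrt\varepsilon g$ and $Q^0_j=Q_{j,s_0}/s_0$.

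A fixed convolution power of each truncated design law is a mixture with a component of bounded density. Split the $n_0$ rounds into groups of that fixed length, and condition on $J$ and the mixture labels. With probability at least $1-Ce^{-n_0/C}$, a given client has a group that is untruncated and uses this component. Its block of $U$ then has conditional entropy at least $-C$. Otherwise, the added noise gives entropy at least $-C\log(1/\varepsilon)$. Conditioning reduces entropy, so $\mathsf h(U\mid\mathcal G_{j,s_0})\ge-CN$.

Given also $W_{j+n_0}$, use cross entropy with the Gaussian of mean $\hat x$ and inverse covariance $(I+Q_j^0/\varepsilon)/n_0$. We have $\mathbb E\|x-\hat x\|^2\le n_0q$. By Eqs. (S3) and (S7), the expected quadratic form is at most $CN+\mathcal E_{j,n_0}/(n_0\varepsilon)$. Eq. (S5) gives

$$f_{j+n_0}(n_0)\ge\frac12\mathbb E\log\det(I+Q_j^0/\varepsilon)-CN\log n_0-\frac{\mathcal E_{j,n_0}}{2n_0\varepsilon}.\tag{S13}$$

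For $s\ge s_0$, the law of total covariance gives $\mathbb E(Q_{j,s}\mid\mathcal G_{j,s_0})\preceq sQ_j^0$. On positive semidefinite matrices, the spectral function $Q\mapsto\operatorname{tr}\min(Q,1)$ is concave and nondecreasing. With $\tau_0=\tau(s_0)\le\tau(s)$, it follows that

$$\mathbb E\operatorname{rank}P_{j,s}\le\mathbb E\operatorname{tr}\min(sQ_j^0/\tau_0,1).$$

For each $\lambda\ge0$,

$$\int_0^{1/\varepsilon}\min(s\lambda/\tau_0,1)\frac{ds}s\le\log(1+\lambda/\varepsilon)+1+\log(1/\tau_0).$$

Hence $\rho_j\le\mathbb E\log\det(I+Q_j^0/\varepsilon)+CN\log\log(1/\varepsilon)$. Summing Eq. (S13) and using Eq. (S6), we obtain

$$\sum_{t=1}^Tf_t(n_0)\ge\frac12\sum_j\rho_j-CNT\log\log(1/\varepsilon).$$

Add this to Eq. (S12), and apply Eqs. (S4) and (S11) with $\chi=2$. This proves the second bound. □

### S3 Proof of Theorem 2

**Integer counters.** Suppose that the designs are integer and $\mathcal C$ has an integer basis. The space $\mathcal L_i$ is spanned by differences of support points, so the matrices $A_{ki}$ can be taken to be integer.

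On subspaces of $\mathbf C^p$, the function $V\mapsto\operatorname{codim}V+\dim\sum_kA_{ki}V$ is submodular. Sums of minimizers are therefore minimizers, and there is a unique largest one. It is invariant under every field automorphism of $\mathbf C$, so its reduced echelon basis is rational. The real span of this basis attains $r_{1,i}$. We can consequently choose integer vectors $c_{il},v_{il}$ in Eq. (7), which makes $\xi_{til}$ an integer.

**Risk.** Let $B=\lceil(C_1/\varepsilon)^{1/2}\rceil$, with $C_1$ a large constant. For small $\varepsilon$, we have $T\ge B^5$. First allow unlimited storage. Fix a client and drop its index. Write $\Xi_t=G_t-\bar G$, and let $k_{tl}$ be the value of $k_l$ used in round $t$.

Given the local parameter $\theta$, the vectors $\tilde\theta_t$ are independent and unbiased, and $\mathbb E\|\tilde\theta_t-\theta\|^2\le C$. Thus $\mathbb E\|\vartheta-P_{V^\perp}\theta\|^2\le C/B^2$.

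At any time, $z_l$ is a remainder of size at most $B/2$ plus a sum of at most $B^2$ independent centered terms. Hence $\mathbb Ez_l^2\le CB^2$ and $\mathbb Ek_{tl}^2\le C$. The variable $k_{tl}$ depends only on designs before round $t$.

By Eq. (7), summing over the main phase gives

$$\sum_t(g_t-P_{\mathcal C}\bar G\theta)=P_{\mathcal C}\sum_tX_t^\top w_t+\Delta_1+\Delta_2-\Delta_3,$$

where

$$\Delta_1=\sum_tP_{\mathcal C}\Xi_t(P_{V^\perp}\theta-\vartheta),\qquad\Delta_2=\sum_l\sum_t\Big(c_l^\top\Xi_tv_l-\frac{k_{tl}}B\Big)D_l\theta,\qquad\Delta_3=\sum_{t,l}\frac{k_{tl}}BD_l(\tilde\theta_t-\theta).$$

The terms $\Delta_1$ and $\Delta_3$ are sums of martingale differences, with second moments at most $CT/B^2$.

For $\Delta_2$, put $b_l=\sum_t(\xi_{tl}-\mathbb E\xi_{tl}-k_{tl}/B)$. This is the final counter plus the part of the last amount $Bk_l$ that has not yet been compensated. Hence $\mathbb Eb_l^2\le CB^2$. The inner sum in $\Delta_2$ differs from $b_l$ only by a sum of independent centered rounding errors, whose variance is at most $T/B^2$. The designs are independent of the centered vector $\theta$. Therefore $\mathbb E\Delta_2=0$ and $\mathbb E\|\Delta_2\|^2\le CT/B^2$.

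The terms $\Delta_1,\Delta_2$ are uncorrelated with $\sum_tX_t^\top w_t$. For the remaining cross term, predictability of $k_{tl}$ gives

$$\mathbb E\Delta_3\Big(\sum_tX_t^\top w_t\Big)^\top=\sum_{t,l}\frac{\mathbb Ek_{tl}}BD_l=-\sum_l(\mathbb Eb_l)D_l.$$

This matrix has norm at most $CB$.

The errors of different clients are independent and centered. For a unit vector $c\in\mathcal C$, we conclude that

$$\mathbb E\Big\{c^\top\Big(\sum_{t,i}a_ig_{ti}-T_1\psi\Big)\Big\}^2\le T_1c^\top\Omega c+CNT/B^2.$$

Rounding changes the running total by at most $C\sqrt N$. Since $T\ge B^5$, the output has mean squared error at most $(1+C/B^2)c^\top\Omega c/T$.

**Memory.** After a known shift and rescaling, each stored number is an integer $n$ with $\mathbb En^2\le C\beta^2$. The sizes $\beta$ are as follows.

| Stored quantity | Size $\beta$ | Number stored |
|---|---|---|
| Coordinate of a pilot $\vartheta_i$ | $B$ | $\sum_i\operatorname{codim}V_i$ |
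| Counter $z_{il}$ | $B^\chi$ | $\sum_id_i(V_i)$ |
| Integer $k_{il}$ | $1$ | $\sum_id_i(V_i)$ |
| Temporary pilot sum | $B^3$ | at most $p\lceil N/B\rceil$ |
| Coordinate of the running total | $T^2$ | $p$ |

The shift for a counter is determined by the elapsed time and $\mathbb E\xi_{til}$, so it needs no storage.

Encode $n$ modulo $\beta$ in binary, and encode the quotient with a prefix code. This takes at most $\log_2\beta+C+2\log_2(1+|n|/\beta)$ bits. Over all stored numbers, the first two terms total at most $Nr_\chi\log_2B+C(N+\log T)$.

Let $O_i$ be the sum of the last terms for client $i$ at a given time. It has boundedly many summands, so $\mathbb E2^{O_i/C}\le C$. The variables $O_i$ are independent. Markov's inequality gives $\sum_iO_i\le C(N+\log T)$ except with probability $T^{-10}$. Chebyshev's inequality gives an $O(\log T)$ bound for the running total, with the same exceptional probability.

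Thus the stated memory suffices in all rounds except with probability at most $2T^{-9}$. On overflow, enter an absorbing state and output zero. Since $\mathbb E\|\psi\|^4\le CN^2$, this adds at most $CNT^{-4}$ to the risk. The implementation is therefore $(C/B^2)$-efficient, with $C$ independent of $C_1$. Taking $C_1$ large completes the proof. □

### S4 Proof of Theorem 3

Fix a unit vector $c\in\mathcal C$. Put $\sigma^2=c^\top\Omega c/T$ and $z=z_{\alpha/2}$. Given all data, $c^\top\psi$ is Gaussian, with some mean $\tilde\psi$ and variance $\varrho^2\sigma^2$. Write $\tilde\psi-c^\top\psi=\varrho\sigma Z$, where $Z$ is standard Gaussian and independent of the data.

Let $\delta=\varepsilon/C_2$, with $C_2\ge1$ a constant to be chosen. By enlarging $C_1$, Section S3 supplies a $\delta$-efficient estimate within the same form of memory bound. The posterior mean has no larger risk, so $\mathbb E\varrho^2\le1+\delta$.

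The posterior precision matrix of $\mu$ has blocks $\zeta^{-2}I+\sum_tG_{ti}$. The Cauchy–Schwarz inequality in the direction $(a_ic)_i$ gives

$$(c^\top\Omega c)^2\le\varrho^2\sigma^2\sum_ia_i^2c^\top\Big(\zeta^{-2}I+\sum_tG_{ti}\Big)c.$$

Hence $\mathbb E\varrho^{-2}\le1+C/T\le1+\delta$, and

$$\mathbb E(\varrho-1)^2+\mathbb E(\varrho^{-1}-1)^2\le\mathbb E(\varrho-\varrho^{-1})^2\le2\delta.\tag{S14}$$

An interval with center $\tilde\psi+\varrho\sigma D$ and radius $\sigma\ell$ has coverage $\mathbb E\pi(\ell/\varrho,D)$. Here $\pi(l,x)=\Phi(l-x)-\Phi(-l-x)$, and $\Phi$ is the standard normal distribution function. Let $\lambda(l)=1-\alpha+2\Phi'(z)(l-z)$. For $l\ge0$,

$$\lambda(l)-C(l-z)^2-C\min(x^2,1)\le\pi(l,x)\le\lambda(l)-C^{-1}\min(x^2,1).\tag{S15}$$

The lower bound follows from Taylor's formula and $\partial_x\pi(l,0)=0$. For the upper bound, $\pi(l,x)$ decreases strictly in $|x|$ when $l>0$, and $\pi(l,0)$ is strictly concave with tangent $\lambda$ at $z$. If $|l-z|\ge z/2$, the gap to the tangent is bounded below. Otherwise, use $\partial_x^2\pi(l,0)=-2l\Phi'(l)$, which is bounded away from zero on this range.

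**Part (Ⅰ).** For the $\delta$-efficient estimate, $\mathbb E\varrho^2(1+D^2)\le1+\delta$. Jensen's inequality gives $\mathbb E\varrho^2\ge(1+\delta)^{-1}$, so $\mathbb E\varrho^2D^2\le2\delta$. Together with Eq. (S14), this yields $\mathbb E\min(D^2,1)\le C\delta$. Also $\mathbb E\varrho^{-1}\ge(1+\delta)^{-1/2}$. With $\ell=z\sqrt{1+\varepsilon}$, Eq. (S15) bounds the coverage below by

$$1-\alpha+2z\Phi'(z)\Big(\sqrt{\frac{1+\varepsilon}{1+\delta}}-1\Big)-C(\delta+\varepsilon^2).$$

This is at least $1-\alpha$ when $C_2$ is large and $\varepsilon$ is small.

**Part (Ⅱ).** The radius condition and the Cauchy–Schwarz inequality give $\mathbb E(\ell/\varrho)\le z(1+\varepsilon)$. The coverage condition and Eq. (S15) then give $\mathbb E\min(D^2,1)\le C\varepsilon$.

Let $[\,\cdot\,]_b$ denote clipping to $[-b,b]$, with $b^2=4\log(1/\varepsilon)$. Put $F=T\sigma[\varrho(Z+D)]_b$. The error of the center is $\varrho\sigma(Z+D)$, so $F$ is a function of $W_T$, $\mu$ and the seed. Moreover,

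$$\big|[\varrho(Z+D)]_b-\varrho Z\big|\le\big|[Z]_b-Z\big|+2|\varrho-1||Z|+2b\big(\min(|D|,1)+\mathbf 1\{\varrho>2\}\big).$$

By Eq. (S14), the right side has second moment at most $C\varepsilon\log(1/\varepsilon)$.

Eq. (S1), applied to the posterior mean, gives $\mathbb E(T\sigma\varrho Z-c^\top S)^2\le C\varepsilon NT$. Since $T^2\sigma^2\le CNT$, we obtain

$$\mathbb E(F-c^\top S)^2\le C\varepsilon\log(1/\varepsilon)NT.$$

Apply this to an orthonormal basis of $\mathcal C$, and use Proposition 1 with $C\varepsilon\log(1/\varepsilon)$ in place of $\varepsilon$. □
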